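\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Universal eigenvalue density of random transition-rate matrices\\
with finite moments: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the $N\times N$ matrix of a Pauli master equation whose rates are
independent, or independent up to symmetry, and follow a fixed distribution
with positive variance and all moments finite. Timm found that the shifted and
rescaled eigenvalue density has a large-$N$ limit that does not depend on this
distribution. We give a short proof, in the sense of weak convergence in
probability. For asymmetric matrices, which are the difficult case, it uses no
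resolvents, singular values, or diagrams. A Gram determinant is compared with
an explicit average, one column at a time, and the formula for the limit comes
out of the same computation. The Gaussian formula for the averaged powers of
the eigenvalues in the asymmetric case is also proved, in a few lines.
\end{abstract}

\maketitle

\section{Introduction}

A system that jumps at random between $N$ states, without memory, obeys the
Pauli master equation
\begin{equation}
\dot P_i=\sum_{j\ne i}(R_{ij}P_j-R_{ji}P_i).
\label{master}
\end{equation}
Here $P_i$ is the occupation probability of state $i$, and jumps from $j$ to
$i$ occur at the rate $R_{ij}$. Chemical kinetics, hopping transport, and open
quantum systems with strong decoherence all lead to this equation. When the
rates are too numerous to be known, one can model them as random variables and
ask which features of the relaxation spectrum are independent of their
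distribution. This question was studied by Timm \cite{Tim09}; see
Ref.~\cite{TCDZ} for a recent account of such ensembles. Our aim is a simple
proof of Timm's large-$N$ results.

\subsection{Properties of the rate matrix}

Equation (\ref{master}) reads $\dot{\mathbf P}=A\mathbf P$, where
\begin{equation}
A_{ij}=R_{ij}\quad(i\ne j),\qquad A_{jj}=-\sum_{i\ne j}R_{ij}.
\end{equation}
With $\one=(1,\dots,1)^T$ we have $\one^TA=0$, so $A$ maps $\mathbb C^N$ into
the hyperplane $\one^\perp$. Its spectrum, with algebraic multiplicities,
consists of the stationary eigenvalue $0$ and the eigenvalues
$\lambda_1,\dots,\lambda_{N-1}$ of its restriction to $\one^\perp$.

\subsection{Random rate matrices}

In the \emph{general} ensemble, all $R_{ij}$ with $i\ne j$ are independent. In
the \emph{symmetric} ensemble, those with $i<j$ are independent and
$R_{ji}=R_{ij}$. As in Ref.~\cite{Tim09}, we assume throughout:
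\begin{quote}
(H) The rates are real and have a common distribution $p$, independent of $N$,
with mean $\av R$, variance $\sigma^2>0$, and all moments finite.
\end{quote}
Angular brackets denote expectations. The distribution $p$ may be discrete, and
positivity of the rates is never used. We define
\begin{equation}
M=\frac{A-\av A}{\sigma\sqrt N}.
\end{equation}
The matrix $\av A=\av R(\one\one^T-NI)$ acts on $\one^\perp$ as the scalar
$-N\av R$, and $\one^TM=0$. Hence the eigenvalues of $M$ are $0$ and the numbers
$(\lambda_i+N\av R)/(\sigma\sqrt N)$. Let $\rho_N$ be the measure that gives
weight $1/N$ to each of them. We write $\rho_N\to\rho$ if
$\int f\,d\rho_N\to\int f\,d\rho$ in probability for every bounded continuous
$f$. This implies weak convergence of the averaged density $\av{\rho_N}$, with
or without the stationary eigenvalue. In both ensembles, Schur's inequality for
the Hilbert--Schmidt norm gives
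\begin{equation}
\av{\int|\zeta|^2\,d\rho_N(\zeta)}\le\frac1N\av{\|M\|_\HS^2}\le2.
\label{tight}
\end{equation}

The main analytical result of Ref.~\cite{Tim09} is that, in either ensemble, the
limit of $\rho_N$ does not depend on $p$. Diagrammatic proofs are sketched
there. The symmetric limit had been computed for Gaussian rates by St\"aring
\textit{et al.}\ \cite{SMFL} and established in general by Bryc, Dembo, and
Jiang \cite{BDJ}. The general ensemble is harder. The sketch in
Ref.~\cite{Tim09} expands a hermitized resolvent in powers of $1/\eta$, whereas
the density is determined at $\eta=0$, where the expansion gives no control.

A complete proof for the general ensemble is due to Bordenave, Caputo, and
Chafa\"\i\ \cite{BCC}. It has three parts: a limit law for the singular values
of $M-z$, from a matrix-valued fixed-point equation; a bound on the least
singular value, by the methods of Rudelson--Vershynin and G\"otze--Tikhomirov;
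and a bound on the moderately small singular values. The extension to correlated
rates \cite{OYZ} follows the same scheme. Reference \cite{BCC} also covers rates
with only a finite variance, complex rates, and sparse matrices, which we do not
treat. Its scheme, however, needs all three parts even under (H).

We work directly with $|\det(M-z)|^2$ and compare it with an average. The idea
of obtaining an eigenvalue density from such a comparison is that of Han and Song
\cite{HS}, who treat independent entries with general variance profiles and a
deterministic diagonal shift; see also Ref.~\cite{CV} for unshifted
determinants. Han and Song use a combinatorial estimate of the fourth moment of
the determinant and a concentration bound for its logarithm. They require a
regularity condition that excludes atoms, and their setting does not include a
diagonal determined by the other entries. Our comparison rests instead on one
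exact identity, Eq.~(\ref{key}), which to our knowledge is new in this context.
It needs no regularity and is insensitive to the dependence of the diagonal.

Section \ref{sec.sym} states the result for symmetric matrices.
Section \ref{sec.gen} states the results for general matrices and explains the
method, and Sec.~\ref{sec.conc} concludes. The proofs are in the appendices.
Beyond textbook facts, they use only the two classical inequalities quoted in
App.~\ref{app.tools}.

\section{Symmetric rate-matrix ensemble}
\label{sec.sym}

Each diagonal entry of $M$ is a normalized sum of independent variables and is
therefore asymptotically Gaussian. From now on, $g$ denotes a real standard
Gaussian variable.

\begin{theorem}
\label{thm.sym}
For the symmetric ensemble under {\rm(H)}, $\rho_N\to\rho_{\rm sym}$, where the
probability measure $\rho_{\rm sym}$ does not depend on $p$. For
$\operatorname{Im}z>1$, its transform
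$G(z)=\int(z-\zeta)^{-1}d\rho_{\rm sym}(\zeta)$ is the unique solution with
$\operatorname{Im}G\le0$ of
\begin{equation}
G=\av{\frac1{z-g-G}}.
\label{pastur}
\end{equation}
\end{theorem}

This case is easy, and we include its proof in App.~\ref{app.sym} for
completeness. We claim no novelty for it. It is Pastur's argument \cite{Pas},
with the small correction to the minors that is also used in Ref.~\cite{BCC}.
Much finer results are in Ref.~\cite{HL}. Since $-M$ belongs to the ensemble with
the reflected distribution, $\rho_{\rm sym}$ is even.

\section{General rate-matrix ensemble}
\label{sec.gen}

\subsection{Spectrum}

The eigenvalues are now complex. Define
\begin{equation}
V(z)=\sup_{t\ge0}\Big\{\av{\ln(|g-z|^2+t)}-t\Big\}.
\label{V}
\end{equation}

\begin{theorem}
\label{thm.gen}
For the general ensemble under {\rm(H)} and every non-real $z$,
\begin{equation}
V_N(z)\equiv\frac1N\ln|\det(M-z)|^2\longrightarrow V(z)
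\quad\text{in probability}.
\label{logdet}
\end{equation}
Moreover, $\rho_N\to\rho_{\rm gen}\equiv\Delta V/4\pi$, with the Laplacian taken
in the sense of distributions. The probability measure $\rho_{\rm gen}$ does not
depend on $p$.
\end{theorem}

The proof, in App.~\ref{app.gen}, starts by setting aside
$r\approx N^{1/10}$ columns of $M-z$. Consider the squared volume spanned by the
others. If we keep the diagonal and average over fresh copies of the remaining
entries, this volume becomes a one-dimensional integral, and Laplace's method
gives Eq.~(\ref{V}). We then restore the true columns one by one. Each step
involves a quadratic form whose matrix is an average of orthogonal projections
of rank $r+1$. Such a matrix has norm at most $1$ and trace $r+1$, and this alone
makes the step a factor $1+o(1)$. Finally, the $r$ columns set aside are so few
that polynomial bounds on their contributions suffice.

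The density can be read off from Eq.~(\ref{V}). Write $z=\kappa+i\omega$, and let
$v(\kappa)>0$ be the solution of $\av{[(\kappa-g)^2+v]^{-1}}=1$. By concavity, the
supremum is attained at $\omega^2+t=\max\{\omega^2,v(\kappa)\}$, so that
\begin{equation}
\nabla V=2\av{\frac{(\kappa-g,\ \omega)}{(\kappa-g)^2+\max\{\omega^2,v(\kappa)\}}}.
\end{equation}
This field is locally Lipschitz. Its divergence vanishes for
$\omega^2>v(\kappa)$, and for $\omega^2<v(\kappa)$ it gives
\begin{equation}
\rho_{\rm gen}(\kappa,\omega)=\frac1{2\pi}\left[1+\frac{d}{d\kappa}
\av{\frac{\kappa-g}{(\kappa-g)^2+v(\kappa)}}\right].
\end{equation}
This is the known density, obtained by free probability in Refs.~\cite{BCC,HZ}.

\subsection{Pseudomoments}

Timm also studied the \emph{pseudomoments}
\begin{equation}
\mu_m=\frac1{N-1}\av{\sum_{i=1}^{N-1}(\lambda_i+N\av R)^m}
=\frac{(N\sigma^2)^{m/2}}{N-1}\av{\Tr M^m},
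\label{mum}
\end{equation}
and found, through a cancellation between diagrams, that the even ones are
asymptotically Gaussian moments. The reason is that only the diagonal of $M$
contributes to leading order.

\begin{theorem}
\label{thm.mom}
For the general ensemble under {\rm(H)} and each fixed integer $m\ge1$,
\begin{equation}
\frac{\mu_m}{(N\sigma^2)^{m/2}}=\av{(M_{11})^m}+O(1/N)\longrightarrow\av{g^m}.
\end{equation}
The limit is $(m-1)!!$ for even $m$ and $0$ for odd $m$.
\end{theorem}

The proof is in App.~\ref{app.mom}.

\section{Conclusions}
\label{sec.conc}

Under hypothesis (H), we have proved the three large-$N$ statements derived in
the appendices of Ref.~\cite{Tim09}: universality of the eigenvalue density for
symmetric and for general rate matrices, and the Gaussian form of the
pseudomoments. For general matrices, the analysis of the singular values of
$M-z$ is replaced by the identity (\ref{key}), an explicit integral, and a crude
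bound for a few columns. The numerical observations of Ref.~\cite{Tim09} on
spacings, slowest modes, and the number of real eigenvalues are not determined by
the limiting density and are not addressed here.

\appendix

\section{Two classical inequalities}
\label{app.tools}

Let $\xi$ be a finite vector of independent copies of $(R_{12}-\av R)/\sigma$.
Constants may depend on $p$, but not on the length of $\xi$. The Euclidean norm
is written $\|\cdot\|$.

\emph{Whittle's inequalities} \cite{Whi} state that, for $q\ge2$ and any
deterministic complex vector $b$ and matrix $B$,
\begin{equation}
\av{|b^T\xi|^q}\le C_q\|b\|^q,\qquad
\av{|\xi^TB\xi-\Tr B|^q}\le C_q\|B\|_\HS^q.
\label{whittle}
\end{equation}
Following Ref.~\cite{EKY}, we write $X\prec Y$ or $X=O_\prec(Y)$ if
$\Pr(|X|>N^\epsilon Y)=O(N^{-q})$ for all $\epsilon,q>0$, uniformly in any
indices. Polynomially many such bounds then hold simultaneously. Let
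$x=\xi/\sqrt N$, and let $b$ and $B$ be random but independent of $x$.
Conditioning on them and using Markov's inequality, we get
\begin{equation}
b^Tx\prec\frac{\|b\|}{\sqrt N},\qquad
x^TBx-\frac{\Tr B}N\prec\frac{\|B\|_\HS}N.
\label{conc}
\end{equation}
In particular, if $x$ has at most $N$ components, then $x_i\prec N^{-1/2}$,
$\sum_ix_i\prec1$, and $\|x\|\prec1$.

The \emph{Kolmogorov--Rogozin inequality} \cite{Rog} concerns
$\mathcal C(Y,\ell)=\sup_s\Pr(s\le Y\le s+\ell)$. For independent real $Y_i$ and
$\ell>0$, it states that
$\mathcal C(\sum_iY_i,\ell)\le C\{\sum_i[1-\mathcal C(Y_i,\ell)]\}^{-1/2}$.
We use the following consequence. There is a constant $\theta>0$ such that, if at
least $K$ components of a complex vector $b$ have modulus at least $\beta>0$,
then
\begin{equation}
\sup_{s\in\mathbb C}\,\Pr(|b^T\xi-s|\le\theta\beta)\le CK^{-1/2}.
\label{small}
\end{equation}
Indeed, $\xi_1$ is not constant, so we can choose $\theta$ with
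$\mathcal C(\xi_1,4\theta)<1$. One of $\operatorname{Re}b$ and
$\operatorname{Im}b$ has at least $K/2$ components of modulus at least $\beta/2$.
Apply the inequality to that part of $b^T\xi$ with $\ell=2\theta\beta$.

\section{Large-$N$ limit for symmetric rate matrices}
\label{app.sym}

We prove Theorem \ref{thm.sym}. Fix $z$ with $\eta=\operatorname{Im}z>1$, and let
$G_N=N^{-1}\Tr(z-M)^{-1}$. Let $x$ be column $j$ of $M$ without its diagonal
entry. Deleting row and column $j$ leaves the matrix
$M'-\operatorname{diag}(x)$, where $M'$ is symmetric and independent of $x$. Let
$B$ and $B'$ be the resolvents at $z$ of this minor and of $M'$. Their operator
norms are at most $1$, and that of $B-B'$ is at most
$\|x\|_\infty\prec N^{-1/2}$. Applying Eq.~(\ref{conc}) to $B'$, we find
\begin{equation}
x^TBx=N^{-1}\Tr B+O_\prec(N^{-1/2})=G_N+O_\prec(N^{-1/2}),
\end{equation}
where the last step uses the interlacing of the eigenvalues of $M$ and its minor.
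By the Schur complement formula, $[(z-M)^{-1}]_{jj}=(z-M_{jj}-x^TBx)^{-1}$. Both
$x^TBx$ and $G_N$ lie in the closed lower half-plane, so
\begin{equation}
G_N=F_N(G_N)+O_\prec(N^{-1/2}),\qquad
F_N(w)\equiv\frac1N\sum_j\frac1{z-M_{jj}-w}.
\end{equation}

The functions $F_N$ and $F(w)\equiv\av{(z-g-w)^{-1}}$ map that half-plane into
itself with Lipschitz constant $\eta^{-2}<1$. Thus $F$ has a unique fixed point
$G$, and
\begin{equation}
(1-\eta^{-2})\,|G_N-G|\le|F_N(G)-F(G)|+O_\prec(N^{-1/2}).
\end{equation}
Two diagonal entries of $M$ share just one summand, so they converge jointly in
law to independent standard Gaussians. The mean of $F_N(G)$ therefore tends to
$F(G)$, and its variance tends to zero. Hence $G_N\to G$ in probability for every
$z$ with $\operatorname{Im}z>1$. The continuity theorem for Stieltjes transforms
and the tightness bound (\ref{tight}) complete the proof.

\section{Large-$N$ limit for general rate matrices}
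\label{app.gen}

We prove Theorem \ref{thm.gen}. Fix a non-real $z$, take $N$ large, and put
\begin{equation}
r=\lfloor N^{1/10}\rfloor,\qquad n=N-r.
\end{equation}
Write $x_{ij}=M_{ij}$ for $i\ne j$, and add independent variables $x_{jj}$ with
the same law. The vectors $x_j=(x_{1j},\dots,x_{Nj})^T$ are independent, and
column $j$ of $M-z$ is
\begin{equation}
c_j=x_j+a_je_j,\qquad a_j=-z-\one^Tx_j,
\end{equation}
where $e_j$ is the $j$th unit vector. The added variable $x_{jj}$ cancels in
$c_j$. Note that $a_j$ depends only on $x_j$, and that $a_j\prec1$ and
$\|c_j\|\prec1$.

Let $\Gamma(v_1,\dots,v_k)=\det(v_i^\dagger v_j)$ be the Gram determinant. It is
symmetric in its arguments and satisfies the base-times-height formula
\begin{equation}
\Gamma(v_1,\dots,v_k)=\Gamma(v_1,\dots,v_{k-1})\;v_k^\dagger\Pi v_k,
\label{height}
\end{equation}
where $\Pi$ is the orthogonal projection onto $\{v_1,\dots,v_{k-1}\}^\perp$.

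Let $y_1,\dots,y_n$ be independent copies of $x_1$, independent of all $x_j$, and
set $\hat c_j=y_j+a_je_j$ with the \emph{same} $a_j$ as above. Let
$\av{\cdot}_y$ denote the average over the $y_j$ alone. For any matrix $B$ that
does not involve $y_k$, averaging over $y_k$ gives
\begin{equation}
\big\langle\hat c_k^\dagger B\hat c_k\big\rangle_{y_k}
=|a_k|^2B_{kk}+\big\langle y_k^TBy_k\big\rangle_{y_k}
=|a_k|^2B_{kk}+\frac{\Tr B}N.
\label{mean}
\end{equation}
We interpolate between a full average and the true Gram determinant by
\begin{equation}
Z_k=\av{\Gamma(c_1,\dots,c_k,\hat c_{k+1},\dots,\hat c_n)}_y,\qquad 0\le k\le n.
\end{equation}
We will show that $N^{-1}\ln Z_0\to V(z)$, that $Z_n=e^{o(N)}Z_0$, and that
$|\det(M-z)|^2=e^{o(N)}Z_n$, all in probability.

\subsection{The averaged determinant}

By Eqs.~(\ref{height}) and (\ref{mean}), each argument $\hat c_j$ in $Z_0$ gives
rise to two terms: one with $e_j$ in its place and the weight $|a_j|^2$, and one
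with $y_j$ in its place. Expand in all arguments and consider a term with $s$
vectors $y_j$. Its $n-s$ unit vectors have Gram determinant $1$, and their
orthogonal complement has dimension $r+s$. Adjoining the $y_j$ one at a time
multiplies the average by
\begin{equation}
\frac{r+s}N\cdot\frac{r+s-1}N\cdots\frac{r+1}N
=\frac{N^{r+1}}{r!}\int_0^\infty t^{r+s}e^{-Nt}\,dt.
\end{equation}
Summing all terms, we obtain
\begin{equation}
Z_0=\frac{N^{r+1}}{r!}\int_0^\infty t^r\,e^{N[L_N(t)-t]}\,dt>0,\qquad
L_N(t)\equiv\frac1N\sum_{j\le n}\ln(|a_j|^2+t).
\label{Z0}
\end{equation}

The $a_j$ are independent and identically distributed, and they converge in law
to $g-z$. Since $|a_j|\ge|\operatorname{Im}z|$ and $\av{|a_j|^2}=1+|z|^2$, the
logarithms have bounded second moments for each $t\ge0$. Their means therefore
converge, and Chebyshev's inequality gives
$L_N(t)\to L(t)\equiv\av{\ln(|g-z|^2+t)}$ in probability. The convergence is
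uniform on bounded intervals, because $L_N$ is increasing and $L$ is continuous.

Now apply Laplace's method. The prefactor in Eq.~(\ref{Z0}) is $e^{o(N)}$. For
$t\ge1$ we have $|a_j|^2+t\le t(|a_j|^2+1)$, so the integrand is at most
$e^{N[L_N(1)+\ln t-t]}\le e^{N[L_N(1)-t/2]}$. The range beyond a large fixed $t_1$
is thus negligible. On $[0,t_1]$ the integrand is at most $e^{N[V(z)+o(1)]}$. For
a lower bound, restrict the integral to a fixed compact interval in $(0,\infty)$
on which $L(t)-t>V(z)-\epsilon$; there $t^r=e^{o(N)}$. Hence
\begin{equation}
N^{-1}\ln Z_0\longrightarrow V(z)\quad\text{in probability}.
\label{step1}
\end{equation}

\subsection{Restoring the columns}

We exchange one column at a time, as in Lindeberg's proof of the central limit
theorem. Fix $1\le k\le n$. Let $\gamma$ be the Gram determinant of the $n-1$
vectors $c_1,\dots,c_{k-1},\hat c_{k+1},\dots,\hat c_n$, and let $\Pi$ project
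onto their orthogonal complement. Neither involves $x_k$ or $y_k$, and $\Pi$ has
rank $r+1$ whenever $\gamma>0$. Define
\begin{equation}
Q=\av{\gamma\,\Pi}_y/\av{\gamma}_y.
\end{equation}
If $\av\gamma_y=0$, let $Q$ be any fixed orthogonal projection of rank $r+1$. In
either case,
\begin{equation}
0\le Q\le I,\qquad\Tr Q=r+1,\qquad Q\text{ is independent of }x_k.
\end{equation}
Equations (\ref{height}) and (\ref{mean}) give the exact identity
\begin{equation}
Z_k=\av\gamma_y\,c_k^\dagger Qc_k,\qquad
Z_{k-1}=\av\gamma_y\,D,\qquad D\equiv|a_k|^2Q_{kk}+\frac{r+1}N.
\label{key}
\end{equation}
From $Q^2\le Q$ we get $\|Q\|_\HS^2\le r+1$ and $\|Qe_k\|^2\le Q_{kk}$. By
Eq.~(\ref{conc}),
\begin{align}
c_k^\dagger Qc_k-D
&=\Big(x_k^TQx_k-\frac{\Tr Q}N\Big)+2\operatorname{Re}\big(a_k^*\,e_k^TQx_k\big)
\nonumber\\
&\prec\frac{\sqrt{r+1}}N+|a_k|\sqrt{\frac{Q_{kk}}N}\ \le\ \frac{2D}{\sqrt{r+1}}.
\end{align}
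The last inequality holds because both terms in the definition of $D$ are at most
$D$. The dependence of $a_k$ on $x_k$ is harmless, since Eq.~(\ref{conc}) is
applied to $e_k^TQx_k$ and the result is then multiplied by $|a_k|$.

Thus $Z_k=Z_{k-1}[1+O_\prec(r^{-1/2})]$, simultaneously for all $k$. Multiplying
these relations gives
\begin{equation}
N^{-1}\ln(Z_n/Z_0)\prec r^{-1/2}.
\label{step2}
\end{equation}

\subsection{The last $r$ columns}

Let $h_k$ be the distance from $c_k$ to the span of $c_1,\dots,c_{k-1}$. By
Eq.~(\ref{height}), $|\det(M-z)|^2=Z_n\prod_{k>n}h_k^2$. We claim that, with
probability tending to one,
\begin{equation}
N^{-4}\le h_k\le N\qquad\text{for all }k>n.
\label{step3}
\end{equation}
Since $r\ln N=o(N)$, this claim and Eqs.~(\ref{step1}) and (\ref{step2}) prove
Eq.~(\ref{logdet}).

The upper bound follows from $h_k\le\|c_k\|\prec1$. For the lower bound we follow
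Koml\'os \cite{Kom}: a normal vector to the earlier columns is spread out, so the
next column is unlikely to be almost orthogonal to it. To show that it is spread
out, we use a coherence bound of the kind familiar from sparse recovery \cite{DE}.

Let $\bar c=n^{-1}\sum_{j\le n}c_j$, whose components are $O_\prec(1/N)$, and let
$T=\sum_{j\le n}(c_j-\bar c)\,x_j^T$. Applying Eq.~(\ref{conc}) to the independent
rows of $(x_{ij})$, we find
\begin{equation}
T_{il}=\sum_{j\le n}x_{ij}x_{lj}+1_{\{i\le n\}}\,a_ix_{li}
-\bar c_i\sum_{j\le n}x_{lj}=\delta_{il}+O_\prec(N^{-1/2}).
\end{equation}
Hence the event
\begin{equation}
\mathcal E=\Big\{\max_{i,l}|T_{il}-\delta_{il}|\le N^{-1/3},\ \ \|c_1\|_1\le N\Big\}
\end{equation}
has probability tending to one. It depends only on $x_1,\dots,x_n$.

Fix $k>n$, and fix values of $x_1,\dots,x_{k-1}$ for which $\mathcal E$ holds.
Choose $w\ne0$ with $w^Tc_j=0$ for all $j<k$, so that $h_k\ge|w^Tc_k|/\|w\|$. Put
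$u=w-w_k\one$. Since $\one^Tc_j=-z$ and $u_k=0$,
\begin{equation}
u^Tc_j=zw_k\quad(j<k),\qquad w^Tc_k=u^Tx_k-zw_k.
\label{normal}
\end{equation}
If $u$ vanished, the first relation would give $w_k=0$ and then $w=0$. We may
therefore scale $w$ so that $\|u\|_\infty=1$. The first relation with $j=1$ then
gives $|w_k|\le N/|z|$, and so $\|w\|\le N^2$ for large $N$.

The same relation shows that $u^T(c_j-\bar c)=0$ for $j\le n$, whence $u^TT=0$ and
\begin{equation}
1=\|u\|_\infty=\|u^T(I-T)\|_\infty\le N^{-1/3}\|u\|_1.
\end{equation}
The components of $u$ of modulus below $1/N$ contribute at most $1$ to $\|u\|_1$,
and every other component contributes at most $1$. So at least $N^{1/3}-1$
components have modulus at least $1/N$. We now use the randomness of $x_k$. By
Eq.~(\ref{normal}) and by Eq.~(\ref{small}) with $b=u/\sqrt N$, we have
$|w^Tc_k|>\theta N^{-3/2}$ except with probability $O(N^{-1/6})$. In that case
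$h_k\ge\theta N^{-7/2}\ge N^{-4}$. The total exceptional probability over all
$k>n$ is $O(rN^{-1/6})\to0$, which proves Eq.~(\ref{step3}).

\subsection{From the determinant to the density}

The last step is standard \cite{Gir,TV}. We have
$V_N(z)=\int\ln|\zeta-z|^2\,d\rho_N(\zeta)$. For any disk $\mathcal K$,
$\int_{\mathcal K}(\ln|\zeta-z|^2)^2\,d^2z\le C_{\mathcal K}(1+|\zeta|^2)$.
Jensen's inequality and Eq.~(\ref{tight}) then give
$\av{\int_{\mathcal K}V_N^2\,d^2z}\le3C_{\mathcal K}$. Thus $V_N$ is uniformly
integrable on the product of the probability space with $\mathcal K$. By
Eq.~(\ref{logdet}) it converges there to $V$ in measure, and hence in $L^1$. For
smooth $f$ of compact support it follows that
\begin{equation}
\int f\,d\rho_N=\frac1{4\pi}\int V_N\,\Delta f\,d^2z
\longrightarrow\frac1{4\pi}\int V\,\Delta f\,d^2z\quad\text{in probability}.
\end{equation}
So $\Delta V/4\pi$ is a non-negative distribution, and therefore a measure. By
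Eq.~(\ref{tight}), no mass escapes to infinity. The measure has mass one, and the
convergence extends to all bounded continuous $f$. This proves
Theorem \ref{thm.gen}.

\section{Pseudomoments for general rate matrices}
\label{app.mom}

We prove Theorem \ref{thm.mom}. By Eq.~(\ref{whittle}), every moment of $M_{jj}$
is bounded in $N$. The central limit theorem thus gives
$\av{(M_{11})^m}\to\av{g^m}$. In the expansion
\begin{equation}
\av{\Tr M^m}=\sum_{j_1,\dots,j_m}\av{M_{j_1j_2}M_{j_2j_3}\cdots M_{j_mj_1}},
\end{equation}
the constant sequences contribute $N\av{(M_{11})^m}$.

There are $O(N^k)$ sequences with exactly $k\ge2$ distinct indices. The columns
of $M$ are independent, so the average for such a sequence splits into $k$
factors, one for each index $j$ that occurs. Each factor has the form
$\av{(M_{jj})^a\,M_{i_1j}\cdots M_{i_bj}}$ with $i_1,\dots,i_b\ne j$. Here $b\ge1$,
because the cyclic sequence is not constant. If $b\ge2$, the factor is $O(1/N)$ by
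H\"older's inequality. If $b=1$, it has the same value for all $i_1\ne j$, and
since the column sums to zero,
\begin{equation}
\av{(M_{jj})^aM_{i_1j}}=-\frac{\av{(M_{jj})^{a+1}}}{N-1}=O(1/N).
\end{equation}
Each such sequence therefore contributes $O(N^{-k})$. Summing over $k\le m$ gives
$\av{\Tr M^m}=N\av{(M_{11})^m}+O(1)$, and Eq.~(\ref{mum}) completes the proof.

\end{document}
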